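\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{definition}{\bfseries Definition}
\newtheorem{prop}{\bfseries Proposition}

\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ind}{\mathbf{1}}

\title{\LARGE Ratio Consensus with Running Sums under Arbitrarily Long Link Outages: A Cut Condition for Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ratio consensus with running sums computes an average over a strongly connected network whose links drop packets. Vaidya, Hadjicostis and Dom\'{i}nguez-Garc\'{i}a proved that its estimates, updated whenever the denominator exceeds a threshold, converge almost surely if drops are independent with fixed probabilities. We extend this theorem to drops that may be dependent, nonstationary and of arbitrary duration. We assume that every link delivers infinitely often, and that every cut of the network has one of two kinds of directed cycle: one that crosses the cut and whose links deliver regularly, or one that alternates between the two sides and whose links do not deliver in lockstep. Convergence can fail if any one cut is exempted. As a consequence, we determine exactly the networks on which convergence holds for all independent drops with time-varying success probabilities that are nonsummable and bounded away from one. For networks with $m$ nodes and only two-way links, whose two directions never deliver in the same step, we give an error bound that halves every $4m^3$ rounds, where a round lasts until every link has delivered. The order $m^3$ is optimal in the worst case.
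\end{abstract}

\begin{small}\textbf{Note to readers:} The theorems are in Section~\ref{s_conv}. Their statements need only the definitions of Section~\ref{s_prelim}.\end{small}

\section{Introduction}

This paper asks how irregular packet drops can be before the robust ratio consensus algorithm of \cite{VHD11,HVD16} stops working. As in push-sum \cite{KDG03,Ben10}, each node runs two copies of a linear iteration and estimates the average by their ratio. Nodes broadcast running sums, so the content of a dropped packet is recovered at the next delivery on the same link. The main result of \cite{VHD11}, its Theorem~1, concerns the estimates computed when the denominator is above a threshold. It says that they converge almost surely if all transmissions succeed independently, with a fixed positive probability on each link.

Later work relaxed this hypothesis in two ways. The first keeps stationarity. Gerencs\'er and Szemer\'edi \cite{GS26}, extending \cite{GG19}, treat stationary ergodic drops under primitivity and moment conditions, and identify the rate with a gap between Lyapunov exponents. The second limits the length of outages. Geometric convergence under bounded outages is proved, for variants of the algorithm, in \cite{Su16,BCS17,SOP18}. For instance, if each link of an $m$-node network delivers once in every $B$ steps, the bound in \cite{Su16} has a time constant exponential in $mB$. Closest to our question, Olshevsky, Paschalidis and Spiridonoff \cite{OPS18} allow outages to grow like a small multiple of the logarithm of time. These results apply to every strongly connected network and need no threshold. They do not cover nonstationary drops whose outages grow faster.

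We keep the algorithm and the thresholded estimates of \cite{VHD11}, and show that on many networks the length of the outages does not matter. Assume that every link delivers infinitely often. Informally, a directed cycle is \emph{steady} if each of its links is always likely to deliver soon. It is \emph{loose} if, when one of its links delivers, there is a fixed chance that another does not. The links of a loose cycle may be silent for any length of time. We prove the following.
\begin{itemize}
\item The estimates converge almost surely if every cut is crossed by a steady cycle or has a loose cycle that alternates between its sides. No cut can be exempted (Theorem~\ref{t_main}). In the model of \cite{VHD11} all cycles are steady, so Theorem~1 of \cite{VHD11} is a special case.
\item Convergence holds for all independent drops with time-varying success probabilities, nonsummable and bounded away from one, if and only if every cut has an alternating cycle. The same condition characterizes convergence under all schedules in which links deliver one at a time (Corollary~\ref{c_char}). It holds whenever the network has a spanning tree of two-way links.
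\item If all links are two-way and the two directions never deliver together, an error bound halves every $4m^3$ rounds, a round being a period in which every link delivers. This order is optimal in the worst case (Theorem~\ref{t_two}). If every link delivers once in every $B$ steps, the time constant is thus at most $4m^3B$ steps.
\end{itemize}

For ordinary consensus iterations, it is known that unbounded intervals between communications are harmless when influence is reciprocal at each step \cite{Mor05,HT13}. Here simultaneous exchange plays the opposite role: it lets two masses trade places without mixing. Our counterexamples adapt the classical example of this effect in asynchronous agreement \cite[Ch.~7, Example~1.2]{BT89}, which is also recalled in \cite{OPS18}. We take from \cite{VHD11} the representation of undelivered mass by a Markov chain and the use of coefficients of ergodicity. The polynomial bound uses the potential function with which Coppersmith, Tetali and Winkler \cite{CTW93} bounded the meeting time of two random walks scheduled by an adversary. The main new step is Lemma~\ref{l_meet}. It divides the nodes according to which of two masses can reach them first, and uses the resulting cut to make the masses meet after a number of deliveries that does not depend on the outages of loose cycles.

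Section~\ref{s_prelim} gives the model and the algorithm. Section~\ref{s_chain} rewrites the algorithm as a Markov chain on the links, and Section~\ref{s_erg} studies the ergodicity of this chain. Section~\ref{s_conv} proves the theorems, and Section~\ref{s_end} concludes.

\section{Preliminaries}
\label{s_prelim}

This section fixes the communication model, recalls the algorithm, and defines the two kinds of cycle in our hypothesis.

\subsection{Communication Model}

The network is a strongly connected directed graph $(\V,\E)$ with $m\geq2$ nodes and a self-loop at each node. Let $n=|\E|$, let $D_i$ be the out-degree of node $i$ (self-loops are counted in both), let $D=\max_iD_i$, and let $d$ be the diameter. A link $e=(i,j)$ has tail $e^-=i$ and head $e^+=j$. The network is \emph{two-way} if $(i,j)\in\E$ implies $(j,i)\in\E$.

Put $X_k[e]=1$ if link $e$ delivers at step $k\geq1$, and $X_k[e]=0$ otherwise. A \emph{pattern} is a sequence $(X_k)$. A \emph{drop process} is a random pattern with any distribution, and $\F_k$ is the $\sigma$-field generated by $X_1,\dots,X_k$. Our positive results allow self-loops to fail. In our counterexamples they always deliver.

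A pattern is \emph{fair} if every link delivers infinitely often; in \cite{VHD11} this property is what defines a link. A drop process is fair if its pattern is fair almost surely. Let $k_0=0$, and let $k_r$ be the first step such that every link has delivered in $(k_{r-1},k_r]$. This interval is \emph{round} $r$. For a fair process the $k_r$ are almost surely finite stopping times.

\subsection{The Robust Ratio Consensus Algorithm}

Starting from $\sigma_0=0$, $\rho_0=0$ and an input $y_0\in\mathbb{R}^m$, the nodes compute
\begin{align}
\sigma_k[i]&=\sigma_{k-1}[i]+y_{k-1}[i]/D_i, \label{e_sigma}\\
\rho_k[e]&=X_k[e]\,\sigma_k[e^-]+(1-X_k[e])\,\rho_{k-1}[e],\\
y_k[i]&=\sum_{e:\,e^+=i}\big(\rho_k[e]-\rho_{k-1}[e]\big). \label{e_y}
\end{align}
A second copy, carried in the same packets, produces $z_k$ from an input $z_0\geq0$ with $Z=\sum_iz_0[i]>0$. The goal is $\pi^*=\sum_iy_0[i]/Z$. Node $i$ \emph{updates} its estimate to $y_k[i]/z_k[i]$ whenever $z_k[i]\geq\mu$, where
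\[
0<\mu\leq\mu_0:=ZD^{-d}/n.
\]
The threshold of \cite{VHD11} is in this range, since it is at most $ZD^{-l}/(m+n)$ for an integer $l\geq d$.

We say that \emph{the algorithm converges} on a pattern if, for all such $y_0$, $z_0$ and $\mu$, every node updates infinitely often and its estimates tend to $\pi^*$. To state rates, we write $v=y_0-\pi^*z_0$ and
\[
\err_r=\sup\left\{\left|\frac{y_k[i]}{z_k[i]}-\pi^*\right| \;:\; i\in\V,\ k>k_r,\ z_k[i]\geq\mu\right\}.
\]

\subsection{Steady Cycles and Loose Cycles}
\label{ss_cycles}

A \emph{cycle} is a directed cycle with distinct nodes and at least two links. A \emph{cut} is a nonempty proper subset $S$ of $\V$, and its \emph{cross links} are the links with exactly one end in $S$. A cycle \emph{crosses} $S$ if at least one of its links is a cross link. It \emph{alternates across} $S$ if all of them are. A step is \emph{active} for a cycle if at least one of its links delivers, and \emph{full} if all of them do.

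\begin{definition}
Let $B\geq1$ be an integer and let $0<\epsilon\leq1$. A cycle $C$ is \emph{$B$-steady} if, for every link $e$ of $C$ and every $k\geq0$, almost surely
\[
\Pr\{e\text{ delivers in }(k,k+B]\mid\F_k\}\geq1/2.
\]
It is \emph{$\epsilon$-loose} if, for every $k\geq1$, almost surely
\begin{equation}
\Pr\{k\text{ is full for }C\mid\F_{k-1}\}\leq(1-\epsilon)\Pr\{k\text{ is active for }C\mid\F_{k-1}\}. \label{e_loose}
\end{equation}
\end{definition}

All cycles are steady, for a suitable $B$, under independent drops with fixed positive success probabilities, and also under bounded outages. A cycle with no full steps is $1$-loose. This applies to every cycle if radios are half-duplex, that is, if no node both delivers to and receives from other nodes in one step. If the $X_k[e]$ are independent with means $q_k[e]$, and one link $e$ of $C$ has $q_k[e]\leq1-\epsilon$ for all $k$, then $C$ is $\epsilon$-loose. Indeed, for another link $f$ of $C$, step $k$ is full with probability at most $(1-\epsilon)q_k[f]$ and active with probability at least $q_k[f]$.

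\section{The Algorithm as an Inhomogeneous Markov Chain on the Links}
\label{s_chain}

We use the virtual buffers of \cite{VHD11}, but count the mass of a node as already placed on its outgoing links. The states of the chain are then the links alone.

\subsection{Matrix Representation}

Let $w_k[e]=\sigma_{k+1}[e^-]-\rho_k[e]$ be the mass that $e$ would deliver at step $k+1$. Then $w_0[e]=y_0[e^-]/D_{e^-}$, and \eqref{e_sigma}--\eqref{e_y} give
\begin{equation}
y_k[i]=\sum_{e:\,e^+=i}X_k[e]\,w_{k-1}[e],\qquad
w_k[e]=(1-X_k[e])\,w_{k-1}[e]+\frac{y_k[e^-]}{D_{e^-}}. \label{e_w}
\end{equation}
Hence $w_k=w_{k-1}M_k$ for the row stochastic matrix
\[
M_k[e,f]=(1-X_k[e])\,\ind\{f=e\}+X_k[e]\,\ind\{f^-=e^+\}/D_{e^+}.
\]
Write $T_{s,t}=M_{s+1}\cdots M_t$ and $T_k=T_{0,k}$. The same matrices govern the iteration for any input, in particular for $z_0$ and $v$.

\subsection{Tokens}

A \emph{token} waits on a link $e$ until $e$ delivers. At that step it \emph{hops}: it \emph{arrives} at $e^+$ and is placed on a link leaving $e^+$. Its position at time $k$ is its link after step $k$. A \emph{random token} makes each choice uniformly and independently. Given the pattern, row $a$ of $T_{s,t}$ is the law at time $t$ of a random token that is on $a$ at time $s$.

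We also \emph{steer} tokens, by making their choices with knowledge of the whole pattern. A random token follows a given steered route of $h$ hops with probability at least $D^{-h}$. Two tokens \emph{meet} if they are on the same link at the same time.

Fix a fair pattern. Let $\tau_{s,a}(i)$ be the earliest step after $s$ at which a token on $a$ at time $s$ can be steered to arrive at $i$. We will use two properties.
\begin{itemize}
\item[(T1)] Every token hops at least once per round. Hence, by following a shortest path, $\tau_{s,a}(i)\leq k_{r+d+1}\leq k_{r+m}$ whenever $s\leq k_r$.
\item[(T2)] The time $\tau_{s,a}(i)$ is attained with at most $m$ hops. Indeed, a token that enters a link earlier leaves it no later, so deleting the part of a route between two arrivals at the same node causes no delay.
\end{itemize}

\section{Ergodicity Analysis of the Products $T_{s,t}$}
\label{s_erg}

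We first reduce ergodicity to a statement about two rows. We then prove this statement for general networks, and in a stronger form for two-way networks. All drop processes in this section are fair.

\subsection{Coefficients of Ergodicity}

For a row stochastic matrix $A$, let
\[
\lambda_{ab}(A)=1-\sum_e\min(A[a,e],A[b,e])=\tfrac12\|A[a,\cdot]-A[b,\cdot]\|_1 .
\]
Its maximum over $a,b$ is the usual coefficient of ergodicity \cite{Sen06}. Multiplying a row vector by a row stochastic matrix does not increase its $1$-norm. Therefore, if tokens on $a$ and $b$ at time $s$ can be steered to meet by time $t$ after at most $h$ hops each, then
\begin{equation}
\lambda_{ab}(T_{s,t})\leq1-D^{-h}. \label{e_steer}
\end{equation}
This bound depends on the number of hops, and not on $t-s$.

\begin{lemma}
\label{l_contract}
Suppose that $\Ex[\lambda_{ab}(T_{k_r,k_{r+N}})\mid\F_{k_r}]\leq\gamma<1$ for all $r,a,b$. Then every fixed row vector $u$ with zero sum satisfies
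\[
\Ex\|uT_{k_r}\|_1\leq\gamma^{\lfloor r/N\rfloor}\|u\|_1 .
\]
Moreover, almost surely $uT_k\to0$ for all such $u$.
\end{lemma}

\begin{IEEEproof}
Let $x\neq0$ have zero sum, with positive and negative parts $x_+$ and $x_-$. Put $c_{ab}=2x_+[a]x_-[b]/\|x\|_1$. Then $x=\sum_{a,b}c_{ab}(\ind_a-\ind_b)$ and $2\sum_{a,b}c_{ab}=\|x\|_1$, and so $\|xA\|_1\leq2\sum_{a,b}c_{ab}\lambda_{ab}(A)$. Take $x=uT_{k_r}$, which is $\F_{k_r}$-measurable, and $A=T_{k_r,k_{r+N}}$. This gives $\Ex\|uT_{k_{r+N}}\|_1\leq\gamma\,\Ex\|uT_{k_r}\|_1$. Since $\|uT_k\|_1$ is nonincreasing, the bound follows, and the limit is almost surely zero. Apply this to a basis of the zero-sum vectors to get the last claim.
\end{IEEEproof}

\begin{lemma}
\label{l_runs}
Let $s$ be a finite stopping time and let $L\geq1$. Conditionally on $\F_s$:
(a) the first $L$ active steps after $s$ of an $\epsilon$-loose cycle are all full with probability at most $(1-\epsilon)^L$;
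(b) a given link of a $B$-steady cycle is silent throughout $(s,s+L]$ with probability at most $2^{-\lfloor L/B\rfloor}$.
\end{lemma}

\begin{IEEEproof}
Let $A\in\F_s$. Let $A_k\in\F_{k-1}$ be the event that $A$ occurs, $s<k$, and no step strictly between $s$ and $k$ is active. By \eqref{e_loose},
\[
\sum_k\Pr\{A_k,\ k\text{ full}\}\leq(1-\epsilon)\sum_k\Pr\{A_k,\ k\text{ active}\}=(1-\epsilon)\Pr\{A\}.
\]
This is (a) for $L=1$, and we iterate it at the successive active steps. The inequality defining steadiness extends to stopping times by conditioning on their value. Applying it at $s,s+B,\dots$ gives (b).
\end{IEEEproof}

\subsection{Ergodicity on General Networks}

A \emph{start} is a triple $(s,a,b)$ consisting of a time and two links. Given a fair pattern and a start, define
\[
t(i)=\min\big(\tau_{s,a}(i),\tau_{s,b}(i)\big),\qquad S(s,a,b)=\{i:\tau_{s,a}(i)<\tau_{s,b}(i)\}.
\]
For a cycle $C$, let $t_C^{\min}$ and $t_C^{\max}$ be the least and greatest values of $t(i)$ on its nodes. For an integer $L\geq1$, consider the following two events.
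\begin{itemize}
\item[(G1)] One of the first $L$ active steps for $C$ after $t_C^{\max}$ is not full.
\item[(G2)] Every link of $C$ delivers in each of the first $m$ blocks of $L$ steps after $t_C^{\min}$.
\end{itemize}

The idea of the next lemma is that first arrivals fill an alternating cycle with one token per link, of alternating origins. Such tokens can avoid each other only by all moving at once.

\begin{lemma}
\label{l_meet}
Suppose that $S=S(s,a,b)$ is a cut. Let $C$ be a cycle that either alternates across $S$ and satisfies (G1), or crosses $S$ and satisfies (G2). If $t_C^{\max}\leq k_r$, then tokens on $a$ and $b$ at time $s$ can be steered to meet by time $k_{r+mL}$, after at most $m+mL$ hops each.
\end{lemma}

\begin{IEEEproof}
\emph{Alternating case.} Write $C=(i_1,\dots,i_\ell)$, with node indices taken modulo $\ell$. For $1\leq j\leq\ell$, let token $j$ start on $a$ if $i_j\in S$ and on $b$ otherwise. Cyclically consecutive tokens then have different origins. By (T2), we can steer token $j$ to arrive at $i_j$ at step $t(i_j)$ with at most $m$ hops. From then on it follows $C$.

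Let $p_j(k)$ be $j$ plus the number of hops of token $j$ in $(t(i_j),k]$, so that $p_j(k)=j$ for $k\leq t(i_j)$. At a time $k\geq t(i_j)$, the token is on the link of $C$ that leaves $i_{p_j(k)}$. Put $p_{\ell+1}=p_1+\ell$, and let $u$ be the first step at which $p_j(u)=p_{j+1}(u)$ for some $j$.

Each $p_j$ increases by $0$ or $1$ per step. Hence, before $u$,
\[
p_1<p_2<\dots<p_\ell<p_1+\ell .
\]
These are integers, so $p_{j+1}=p_j+1$ for all $j$. Thus, before $u$, all tokens have made the same number of hops along $C$. This number is zero up to time $t_C^{\max}$, since the last token to arrive has made none. At any time $k$ with $t_C^{\max}\leq k<u$, the tokens occupy all links of $C$. An active step that is not full would then make their hop counts differ. So $u$ is no later than the first such step after $t_C^{\max}$. Every round contains an active step, so (G1) gives $u\leq k_{r+L}$, and no token makes more than $L$ hops along $C$ by time $u$.

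At time $u$ we have $p_j(u)=p_{j+1}(u)\geq j+1$. Token $j$ has therefore arrived at $i_{j+1}$ by step $u$, and the definition of $t(\cdot)$ gives $t(i_{j+1})\leq u$. So the next token is also on $C$ at time $u$, and on the same link. One of the two came from $a$ and the other from $b$.

\emph{Crossing case.} The cycle has a link $(i,j)$ with $i\in S$ and $j\notin S$. By (G2), following $C$ from the node reached at $t_C^{\min}$ shows that $t(i)\leq t_C^{\min}+(m-1)L$. Steer the token from $a$ to arrive at $i$ at step $t(i)$, as in (T2), and then along $(i,j)$. It arrives at $j$ at a step $u$ with
\[
t_C^{\min}\leq t(j)\leq u\leq t_C^{\min}+mL\leq k_{r+mL}.
\]
Steer the token from $b$ to arrive at $j$ at step $t(j)$, as in (T2), and to choose the self-loop from then on. It makes at most $mL$ further hops by time $u$, when the first token joins it on the self-loop.
\end{IEEEproof}

It remains to find a start for which $S(s,a,b)$ is a cut, and to bound the probability that (G1) or (G2) fails.

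\begin{lemma}
\label{l_general}
Suppose that every cut is crossed by a $B$-steady cycle or has an $\epsilon$-loose cycle that alternates across it. Put
\begin{equation}
L=\max\big(\lceil3m/\epsilon\rceil,\,5mB\big),\qquad N_1=m(L+2). \label{e_N1}
\end{equation}
Then $\Ex[\lambda_{ab}(T_{k_r,k_{r+N_1}})\mid\F_{k_r}]\leq1-\tfrac12D^{-N_1}$ for all $r,a,b$.
\end{lemma}

\begin{IEEEproof}
For each cut, fix one cycle as in the hypothesis, together with its kind (steady or loose). This gives fewer than $2^m$ cycles. Let $s=k_r$, and let $t_a$ and $t_b$ be the first steps after $s$ at which $a$ and $b$ deliver. Consider the $2n+2$ starts
\[
(s,a,b),\quad(s,b,a),\quad(t_b-1,e,b),\quad(t_a-1,e,a)\qquad(e\in\E).
\]
For each of them, every $t(i)$ is a stopping time. For example, for $(t_b-1,e,b)$, the event $t(i)\leq k$ requires $t_b\leq k$ and is determined by $X_1,\dots,X_k$. Also $t(i)\leq k_{r+m}$ by (T1), because $\tau_{t_b-1,b}=\tau_{s,b}$ and $\tau_{t_a-1,a}=\tau_{s,a}$.

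Call the pattern \emph{good} if, for each of these starts, the chosen loose cycles satisfy (G1) and the chosen steady cycles satisfy (G2). By Lemma~\ref{l_runs}, each such requirement fails with conditional probability at most $m^2\exp(-3m)$. Since $n\leq m^2$ and $m\geq2$, the pattern is good with conditional probability at least
\[
1-(2m^2+2)\,2^m\,m^2\exp(-3m)\geq1/2 .
\]
By \eqref{e_steer}, it suffices to show that on a good pattern the tokens can be steered to meet by time $k_{r+N_1}$, after at most $N_1$ hops each. By symmetry, assume $t_a\leq t_b$, and let $S=S(s,a,b)$.

If $a^+\notin S$, then $\tau_{s,b}(a^+)\leq t_a\leq t_b\leq\tau_{s,b}(a^+)$. Both tokens then arrive at $a^+$ at step $t_a$ and can choose the same link. If $a^+\in S$ and $S\neq\V$, then $S$ is a cut and Lemma~\ref{l_meet} applies.

Finally, let $S=\V$. Steer the token from $a$ along a fastest route to $b^-$, with at most $m$ hops. If it arrives before step $t_b$, it joins the other token on $b$. Otherwise, let $e$ be its link at time $t_b-1$, and let $S'=S(t_b-1,e,b)$. The rest of the route shows that
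\[
\tau_{t_b-1,e}(b^-)\leq\tau_{s,a}(b^-)<\tau_{s,b}(b^-)=\tau_{t_b-1,b}(b^-),
\]
so $b^-\in S'$. On the other hand, $\tau_{t_b-1,b}(b^+)=t_b\leq\tau_{t_b-1,e}(b^+)$, so $b^+\notin S'$. Thus $S'$ is a cut, and Lemma~\ref{l_meet} applies to the start $(t_b-1,e,b)$. The tokens meet by time $k_{r+m+mL}$, after at most $2m+mL=N_1$ hops each in total.
\end{IEEEproof}

\subsection{Ergodicity on Two-Way Networks}

On a two-way network, random tokens meet quickly without steering. Let $P[i,j]=1/D_i$ for $(i,j)\in\E$, and $P[i,j]=0$ otherwise. This random walk is reversible, with stationary distribution $D_i/n$. Let $H(i,j)$ be its expected time to hit $j$ from $i$, with $H(j,j)=0$.

\begin{prop}[\cite{CTW93}]
\label{p_ctw}
For all nodes $i,j,o$ of a two-way network,
\[
H(i,j)+H(j,o)+H(o,i)=H(i,o)+H(o,j)+H(j,i).
\]
\end{prop}

\begin{lemma}
\label{l_two}
Suppose that the network is two-way and every cycle of length two is $\epsilon$-loose. Put
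\begin{equation}
N_2=\lceil n(3d+1+D/\epsilon)\rceil . \label{e_N2}
\end{equation}
Then $\Ex[\lambda_{ab}(T_{k_r,k_{r+N_2}})\mid\F_{k_r}]\leq1/2$ for all $r,a,b$.
\end{lemma}

\begin{IEEEproof}
Fix a node $o$ and, following \cite{CTW93}, put $\Phi(i,j)=H(i,j)+H(j,o)-H(o,j)$. By Proposition~\ref{p_ctw}, $\Phi$ is symmetric. The mean return time to $j$ is $n/D_j$, so conditioning on the first step gives
\begin{equation}
\sum_{i'}P[i,i']\,\Phi(i',j)-\Phi(i,j)=-1+\frac{n}{D_j}\ind\{i=j\}, \label{e_drift}
\end{equation}
and likewise in the second argument. The return time formula also gives $H(i,j)\leq n$ for neighbors. Hence $H\leq nd$, and $\Phi$ takes values in $[-nd,2nd]$.

Condition on $\F_{k_r}$, and run two random tokens from $a$ and $b$, with independent choices, until they meet. The choices can be generated independently of the drop process, so Lemma~\ref{l_runs} still holds when past choices are added to the filtration. Call a step \emph{facing} if some token hops in it and afterwards the two links are reverses of each other. A self-loop is its own reverse. Let $R$ be the number of facing steps and $J$ the total number of hops, both counted up to and including the meeting.

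After a facing step, either the tokens have met, or they are on the two links of a cycle. In the latter case, the next active step of that cycle is not full with conditional probability at least $\epsilon$. Exactly one token then hops. It arrives at the tail of the other token's link, and chooses that link with probability at least $1/D$. In that event there is no further facing step. Therefore $\Ex R\leq D/\epsilon$.

Now follow $\Phi(i,j)$, where $i$ and $j$ are the \emph{heads} of the two tokens' links. Consider a step before which the tokens have not met, and condition on the past and on the deliveries of this step.
\begin{itemize}
\item If only the first token hops, the expected change of $\Phi$ is \eqref{e_drift}. When $i=j$, the token chooses the reverse of the other token's link with probability $1/D_j$. The case of the second token is symmetric.
\item If both hop, applying \eqref{e_drift} to each argument in turn gives the expected change
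\[
-2+n\,\frac{\ind\{i=j\}}{D_j}+n\,\frac{P[i,j]}{D_j}.
\]
The first fraction is the probability that the tokens choose the same link. The second is the probability that they choose $(i,j)$ and $(j,i)$.
\end{itemize}
In all cases, the expected change plus the number of hops is at most $n(\Pr\{\text{facing}\}+\Pr\{\text{meeting}\})$. Summing over a finite horizon and letting the horizon grow, we obtain
\[
\Ex J\leq3nd+n(\Ex R+1)\leq N_2 .
\]
If the tokens have not met by time $k_{r+N_2}$, then $J\geq2N_2$ by (T1). This has probability at most $1/2$. Finally, let the tokens move together once they meet. Given the pattern, this couples rows $a$ and $b$, so $\lambda_{ab}(T_{k_r,k_{r+N_2}})$ is at most the conditional probability that they have not met.
\end{IEEEproof}

\section{Convergence Analysis of the Estimates}
\label{s_conv}

We now pass from the matrices to the estimates. The first lemma supports the positive results, and the second supports the counterexamples.

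\begin{lemma}
\label{l_update}
On a fair pattern, every node $i$ has $z_k[i]\geq\mu_0$ at some step of any $d+1$ consecutive rounds. Moreover, $\err_r\leq\|uT_{k_r}\|_1/(2\mu)$, where the vector $u[e]=v[e^-]/D_{e^-}$ has zero sum and $\|u\|_1=\|v\|_1$.
\end{lemma}

\begin{IEEEproof}
At time $k_r$, some link $a$ holds $z$-mass at least $Z/n$. A fraction at least $D^{-d}$ of it follows a fixed shortest path from $a^+$ to $i$. This fraction arrives at $i$ in a single step, within $d+1$ rounds by (T1). All $z$-masses are nonnegative, so the first claim follows.

By linearity and \eqref{e_w}, $y_k[i]-\pi^*z_k[i]$ is a sum of some entries of the zero-sum vector $uT_{k-1}$. For $k>k_r$ its absolute value is therefore at most $\frac12\|uT_{k_r}\|_1$. Divide by $z_k[i]\geq\mu$.
\end{IEEEproof}

Given a cut $S$, the \emph{side} of a token is $S$ or $\V\setminus S$, whichever contains the tail of its link.

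\begin{lemma}
\label{l_swap}
Let $S$ be a cut and let $\eta=D^{-d}/(4mn)$. Consider a fair drop process with independent $X_k[e]$, and fixed times $0=s_0<s_1<\cdots$. Suppose that, for each $p\geq1$, a random token placed on any link at time $s_{p-1}$ is on the opposite side at time $s_p$ with probability at least $1-\eta2^{-p}$, over both the drops and its choices. Let $z_0$ be the all-ones vector and $y_0$ the indicator of $S$. Then, with probability at least $1/2$, every node makes infinitely many updates with error at least $1/(2m)$, for every $\mu\leq\mu_0$.
\end{lemma}

\begin{IEEEproof}
Represent the unit mass of each node by a random token on a uniformly chosen outgoing link. Call a token \emph{irregular} if, for some $p$, its sides at $s_{p-1}$ and $s_p$ agree. Let $\xi$ be the expected number of irregular tokens given the pattern. Then $\Ex\xi\leq\eta m$. So, with probability at least $1/2$, we have $\xi\leq2\eta m=\mu_0/(2m)$.

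At step $k$, node $i$ receives mass $y_k[i]$ that originated in $S$, and mass $z_k[i]-y_k[i]$ that originated outside $S$. Let $\kappa$ be the smaller amount. From then on, the two mass distributions have a common part of total mass $\kappa$. At any time $s_p\geq k$, regular tokens of the two origins are on opposite sides. On each side, the common part is thus bounded by the irregular mass of the origin that should be absent. Hence $\kappa\leq\xi$.

Whenever $z_k[i]\geq\mu_0$, the ratio $y_k[i]/z_k[i]$ is therefore within $1/(2m)$ of $0$ or of $1$. But $\pi^*=|S|/m$ lies in $[1/m,1-1/m]$. By Lemma~\ref{l_update}, there are infinitely many such steps.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}
\label{t_main}
Let the network be strongly connected.

(a) Consider a fair drop process such that every cut is crossed by a $B$-steady cycle or has an $\epsilon$-loose cycle that alternates across it. Then the algorithm converges almost surely. With $N_1$ as in \eqref{e_N1},
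\[
\Ex[\err_r]\leq\frac{\|v\|_1}{2\mu}\Big(1-\tfrac12D^{-N_1}\Big)^{\lfloor r/N_1\rfloor}.
\]

(b) For every cut $S$ there is a fair drop process, with independent $X_k[e]$, that has the following properties. Every cycle that does not cross $S$ is $1$-steady. Every cycle that does not alternate across $S$ is $\frac12$-loose. With probability at least $1/2$, the algorithm does not converge.
\end{theorem}

\begin{IEEEproof}
Part (a) follows from Lemmas~\ref{l_general}, \ref{l_contract} and \ref{l_update}.

For (b), let the self-loops always deliver. Let the cross links of $S$ deliver exactly at steps $s_1<s_2<\cdots$. Let every other link deliver independently with probability $1/2$ at every step. This process is fair. A cycle that does not cross $S$ uses only links of the last kind, so it is $1$-steady. A cycle that does not alternate across $S$ uses at least one, so it is $\frac12$-loose by Section~\ref{ss_cycles}.

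Place a random token on any link at time $s_{p-1}$. Before step $s_p$ it stays on its side, and if it gets onto a cross link it waits there. Until then, it hops with probability at least $1/2$ per step. By strong connectivity, any $m$ consecutive choices put it on a cross link with probability at least $D^{-m}$. If $s_p-s_{p-1}$ is large enough, it is therefore on a cross link at time $s_p-1$ with probability at least $1-\eta2^{-p}$. It then changes side at step $s_p$, and Lemma~\ref{l_swap} applies.
\end{IEEEproof}

The two parts show that the cut condition is exact in the following sense. Prescribe one family of cycles to be steady and another to be loose. Then the algorithm converges almost surely for all fair processes that obey the prescription, for some $B$ and $\epsilon$, if and only if every cut is crossed by a cycle of the first family or has an alternating cycle in the second.

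In a strongly connected network every cut is crossed by some cycle, so part (a) contains Theorem~1 of \cite{VHD11}. At the other extreme, no cycle is assumed steady, and the outages of all links are unrestricted.

\begin{corollary}
\label{c_char}
For a strongly connected network, the following are equivalent.
\begin{itemize}
\item[(i)] Every cut has a cycle that alternates across it.
\item[(ii)] The algorithm converges on every fair pattern in which, apart from self-loops, at most one link delivers per step.
\item[(iii)] The algorithm converges almost surely whenever the $X_k[e]$ are independent, with means that satisfy $\sum_kq_k[e]=\infty$ for all links and $\sup_kq_k[e]<1$ for all links other than self-loops.
\end{itemize}
\end{corollary}

\begin{IEEEproof}
In (ii) and (iii), all cycles are $\epsilon$-loose for some $\epsilon>0$. In (iii), the process is fair by the second Borel--Cantelli lemma. So (i) implies both, by Theorem~\ref{t_main}(a).

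Suppose that the cross links of some cut $S$ contain no cycle. We can then list them so that $f$ precedes $e$ whenever $e^+=f^-$. Call a link \emph{internal} if it is neither a cross link nor a self-loop. Let the self-loops always deliver, and split $(s_{p-1},s_p]$ into a \emph{drain} followed by a \emph{sweep}.

During the drain, the cross links are silent. For (ii), the internal links deliver in rotation, one per step. For (iii), they deliver independently with probability $1/2$. As in the proof of Theorem~\ref{t_main}(b), a long enough drain leaves a random token on a cross link, on its original side, with probability at least $1-\eta2^{-p-1}$.

During the sweep, the internal links are silent, and the cross links take turns in the listed order. For (ii), a turn is one delivery. For (iii), it is a block of steps with success probability $1/2$, long enough to contain a delivery with probability at least $1-\eta2^{-p-1}$. A token that leaves a cross link $e$ during its turn arrives at $e^+$, whose outgoing cross links have already had their turns. It therefore stays on the new side until $s_p$.

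Both processes are fair, and Lemma~\ref{l_swap} applies to each. The first is deterministic, so the algorithm fails on its pattern. Thus (ii) and (iii) are both false.
\end{IEEEproof}

Condition (i) holds if the network has a spanning tree of two-way links, since every cut separates the ends of a tree edge. It also holds for other networks. An example is the cycle $1\to2\to3\to4\to1$ with two-way links $\{1,3\}$ and $\{2,4\}$ added. It fails for a directed ring with at least three nodes. Note also that (iii) covers every sequence of probabilities bounded away from one for which the process is fair.

The rate in Theorem~\ref{t_main} can be exponentially small in the size of the network. For two-way networks we get a polynomial rate.

\begin{theorem}
\label{t_two}
(a) Let the network be two-way, and consider a fair drop process for which every cycle of length two is $\epsilon$-loose. Then
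\[
\Ex[\err_r]\leq\frac{\|v\|_1}{2\mu}\,2^{-\lfloor r/N_2\rfloor},\qquad\text{where } N_2\leq\frac{4mn}{\epsilon}\leq\frac{4m^3}{\epsilon}.
\]
In particular, the bound holds with $\epsilon=1$, and without the expectation, on every fair pattern in which the two directions of a link between distinct nodes never deliver in the same step.

(b) For every $\ell\geq2$ there are a two-way network with $m=4\ell-1$ nodes, a pattern of the latter kind, inputs, and a constant $c>0$ such that $\err_r\geq c\,(1-2/\ell^3)^r$ for all $r$ and all $\mu\leq\mu_0$.
\end{theorem}

\begin{IEEEproof}
Part (a) follows from Lemmas~\ref{l_two}, \ref{l_contract} and \ref{l_update}, using $d\leq m-1$, $D\leq m$ and $n\leq m^2$ in \eqref{e_N2}.

For (b), we use the barbell graph, a standard example of slow mixing. Join two cliques of $\ell$ nodes by a path with $2\ell$ edges. Let $o$ be the middle node of the path, and let $U$ be the set of nodes to its left. Orient the edges in any way that is symmetric under reflection in $o$. Let links deliver along this orientation at odd steps and against it at even steps, and let self-loops always deliver. Then $k_r=2r$.

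Let $\theta$ be the Perron eigenvalue of $P$ restricted to $U$, and let $\nu\geq0$ be a left eigenvector for it with sum $1$. Let $g$ equal $1$ on the left clique and decrease linearly along the path to $g(o)=0$. The Rayleigh quotient, with the numerator summed over the undirected edges of the left half, gives
\[
1-\theta\leq\frac{\sum_{\{i,j\}}(g(i)-g(j))^2}{\sum_{i\in U}D_i\,g(i)^2}\leq\frac{1/\ell}{\ell^2}=\ell^{-3}.
\]

Let $z_0$ be the all-ones vector. Let $y_0$ equal $\nu$ on $U$, zero at $o$, and the reflection of $-\nu$ on the right. Then $\pi^*=0$, and $y_k[o]=0$ for all $k$ by symmetry. The $y$-mass on the left is therefore the law of a random token that starts from a node drawn from $\nu$ and is removed on arrival at $o$. In particular it is nonnegative.

The nodes visited by this token form a random walk with matrix $P$. At time $2r$, the head of its link is at most $2r+1$ steps along this walk. So $y$-mass at least $\theta^{2r+1}$ lies on links with heads in $U$, and it is delivered in the next two steps. Hence $y_k[i]\geq\theta^{2r+1}/(2m)$ for some $i\in U$ and $k\in\{2r+1,2r+2\}$. The self-loop gives $y_{t+1}[i]\geq y_t[i]/D$ for all $t$. By Lemma~\ref{l_update}, node $i$ updates within $2d+3$ steps after $k$, and its denominator is at most $m$. Thus
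\[
\err_r\geq\frac{\theta^{2r+1}}{2m^2D^{2d+3}},
\]
and $\theta^2\geq1-2/\ell^3$ completes the proof.
\end{IEEEproof}

The small threshold enters the number of rounds only through its logarithm. Take $z_0$ all ones, inputs in $[0,1]$, $\mu=\mu_0$, and a pattern as in the last sentence of Theorem~\ref{t_two}(a). Then all updates after $O\big(mn\,(d\log D+\log(n/\delta))\big)$ rounds have error at most $\delta$, and each node makes such an update within $d+1$ further rounds.

\section{Concluding Remarks and Future Work}
\label{s_end}

Fairness alone does not guarantee convergence of ratio consensus with running sums on any network, by Theorem~\ref{t_main}(b). When every cut has an alternating cycle, it is enough to add that these cycles do not deliver in lockstep. Independence, stationarity and bounds on outages are then unnecessary, and half-duplex radios supply the added condition automatically. On all other networks, even one-at-a-time deliveries can prevent convergence.

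Our results concern the thresholded estimates of \cite[Theorem~1]{VHD11}. We make no claim about ratios with arbitrarily small denominators. Two quantitative questions remain open. One is the best rate in Theorem~\ref{t_main}(a), whose constants we have not optimized. The other is whether the polynomial bound of Theorem~\ref{t_two} extends to balanced directed networks that satisfy the cut condition, where the potential $\Phi$ need not be symmetric.

\begin{thebibliography}{99}

\bibitem{VHD11}
N.~H. Vaidya, C.~N. Hadjicostis, and A.~D. Dom\'{i}nguez-Garc\'{i}a, ``Distributed algorithms for consensus and coordination in the presence of packet-dropping communication links, Part II: Coefficients of ergodicity analysis approach,'' arXiv:1109.6392, 2011.

\bibitem{HVD16}
C.~N. Hadjicostis, N.~H. Vaidya, and A.~D. Dom\'{i}nguez-Garc\'{i}a, ``Robust distributed average consensus via exchange of running sums,'' \emph{IEEE Trans. Automatic Control}, vol.~61, no.~6, pp. 1492--1507, 2016.

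\bibitem{KDG03}
D.~Kempe, A.~Dobra, and J.~Gehrke, ``Gossip-based computation of aggregate information,'' in \emph{Proc. IEEE FOCS}, 2003, pp. 482--491.

\bibitem{Ben10}
F.~B\'en\'ezit, V.~Blondel, P.~Thiran, J.~Tsitsiklis, and M.~Vetterli, ``Weighted gossip: Distributed averaging using non-doubly stochastic matrices,'' in \emph{Proc. IEEE ISIT}, 2010, pp. 1753--1757.

\bibitem{GS26}
B.~Gerencs\'er and L.~Szemer\'edi, ``Convergence rate analysis of ratio consensus algorithms with column-allowable matrices,'' arXiv:2605.28455, 2026.

\bibitem{GG19}
B.~Gerencs\'er and L.~Gerencs\'er, ``Tight bounds on the convergence rate of generalized ratio consensus algorithms,'' arXiv:1901.11374, 2019.

\bibitem{Su16}
L.~Su, ``On the convergence rate of average consensus and distributed optimization over unreliable networks,'' arXiv:1606.08904, 2016.

\bibitem{BCS17}
N.~Bof, R.~Carli, and L.~Schenato, ``Average consensus with asynchronous updates and unreliable communication,'' \emph{IFAC-PapersOnLine}, vol.~50, no.~1, pp. 601--606, 2017.

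\bibitem{SOP18}
A.~Spiridonoff, A.~Olshevsky, and I.~Ch. Paschalidis, ``Robust asynchronous stochastic gradient-push: Asymptotically optimal and network-independent performance for strongly convex functions,'' arXiv:1811.03982, 2018.

\bibitem{OPS18}
A.~Olshevsky, I.~Ch. Paschalidis, and A.~Spiridonoff, ``Fully asynchronous push-sum with growing intercommunication intervals,'' arXiv:1802.08634, 2018.

\bibitem{Mor05}
L.~Moreau, ``Stability of multiagent systems with time-dependent communication links,'' \emph{IEEE Trans. Automatic Control}, vol.~50, no.~2, pp. 169--182, 2005.

\bibitem{HT13}
J.~M. Hendrickx and J.~N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Automatic Control}, vol.~58, no.~1, pp. 214--218, 2013.

\bibitem{BT89}
D.~P. Bertsekas and J.~N. Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.

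\bibitem{CTW93}
D.~Coppersmith, P.~Tetali, and P.~Winkler, ``Collisions among random walks on a graph,'' \emph{SIAM J. Discrete Mathematics}, vol.~6, no.~3, pp. 363--374, 1993.

\bibitem{Sen06}
E.~Seneta, \emph{Non-negative Matrices and Markov Chains}, revised printing. Springer, 2006.

\end{thebibliography}

\end{document}
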